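# Convergence of Mann-Type and Halpern-Type Schemes with Memory and Extrapolation Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one can decide, from the formulas of an iterative scheme, if it solves every consistent fixed point problem, or split common fixed point problem, for nonexpansive mappings in real Hilbert spaces. The schemes have finite memory and arbitrary initial values. They consist of evaluations of one mapping and affine combinations with constant rational coefficients, which may be negative. We prove that their weak convergence is undecidable. This remains true for Fejér monotone schemes, and when the mapping is restricted to reflections in closed convex cones of $\ell^2$. If an anchor and the Halpern weights $1/(n+1)$ are also allowed, strong convergence is $\Pi^0_2$-hard, already in $\mathbb R^9$. Consequently, if ZFC is consistent, some such scheme converges strongly for every nonexpansive mapping with a fixed point, although ZFC cannot prove that it does.

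*2020 Mathematics Subject Classification.* 47J25; 47H09; 03D35; 90C25.

*Keywords.* Split common fixed point problem, nonexpansive mapping, Mann-type scheme, Halpern-type scheme, undecidability.

## 1. Introduction

Censor and Elfving [5] introduced the split feasibility problem as a model for inverse problems. Censor and Segal [6] extended it to the split common fixed point problem (SCFP):

$$\text{find } x^*\in Fix(T)\ \text{ with }\ Ax^*\in Fix(S). \tag{1}$$

Here $T$ and $S$ act on Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. Their algorithm iterates the operator

$$W=T(I+\gamma A^*(S-I)A). \tag{2}$$

For mappings that are merely nonexpansive, this iteration need not converge, and many modifications have been designed. Wu and Postolache [20] proved, under conditions on the parameters, weak convergence of a Mann-type algorithm with four mappings and strong convergence of the Halpern-type algorithm

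$$\begin{cases} y_n=Tx_n+(1-\beta_n)\delta A^*(S-I)ATx_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\end{cases}$$

Other schemes store earlier iterates and extrapolate from them, as in the inertial step $x_n+\theta(x_n-x_{n-1})$; see [1, 7].

Each new scheme comes with its own convergence proof. These proofs resemble one another so closely that one expects a general test for convergence, and there has been real progress towards one. The worst case of finitely many steps is a semidefinite program [8, 17]. Lyapunov functions [11, 18] and cyclic counterexamples [9] can be searched for by computer.

We show that no general test exists once memory and extrapolation are allowed, even for schemes that use a single nonexpansive mapping, such as (2).

* From an integer polynomial we construct a Fejér monotone scheme with constant rational coefficients. It converges weakly for all nonexpansive mappings with a fixed point if and only if the polynomial has a zero in positive integers (Theorem 3.1). Undecidability follows for the SCFP, and also for gradient and proximal methods in $\ell^2$.
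* From a statement $\forall x\,\exists y\,R(x,y)$ about natural numbers, with $R$ decidable, we construct a scheme whose only variable coefficient is $\alpha_n=1/(n+1)$. It converges strongly for all nonexpansive mappings with a fixed point if and only if the statement is true (Theorem 4.1 and Corollary 4.2). Thus no effective proof system certifies exactly the convergent schemes.

Both constructions use negative coefficients and initial values that need not coincide, and the number of stored vectors depends on the problem encoded. We make no claim about schemes built from convex combinations alone. The divergent example is infinite-dimensional in the first theorem and nine-dimensional in the second.

The closest earlier results that we know come from control theory. Stability of saturated linear systems is undecidable [3], and so is boundedness of all products of two given matrices [4]. In fixed point theory, Neumann [15] studied the noncomputability of fixed points and of rates of convergence. In these results the computation is carried by given maps, or by switching between given matrices. Here the mapping is unknown and arbitrary, so the scheme has to force every mapping on which it fails to perform the computation.

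We borrow three devices: Richardson's use of $\sin^2\pi x$ to detect integers [16], the simulation of machines by piecewise affine maps (see Moore [14]), and the realization of a prescribed orbit by the cone it generates, as in Hundal's example [10].

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space and $\mathbb T=\mathbb R/2\pi\mathbb Z$. A mapping $T:H\to H$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. For a nonempty closed convex set $C$, the reflection $R_C=2P_C-I$ is nonexpansive and $Fix(R_C)=C$. We put $\alpha_n=1/(n+1)$ for $n\ge0$.

**Definition 2.1.** A *Mann-type scheme* has memory variables $x_n^1,\dots,x_n^k$ and a finite list of assignments, executed once in each pass $n=0,1,\dots$. Each assignment defines a new variable from earlier ones by

$$y=\sum_i\lambda_iy_i\quad\Big(\lambda_i\in\mathbb Q,\ \sum_i\lambda_i=1\Big)\qquad\text{or}\qquad y=Ty'.$$

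Specified variables become $x_{n+1}^1,\dots,x_{n+1}^k$. The list does not depend on $n$. A *Halpern-type scheme* may also use a constant anchor $u$ and assignments $y=\alpha_ny'+(1-\alpha_n)y''$.

**Definition 2.2.** A scheme *converges weakly (strongly) for $T$* if, for every choice of initial values and anchor, all its variables other than the anchor converge weakly (strongly) to one and the same point of $Fix(T)$. It *diverges for $T$* if, for some such choice, $\{x^1_n\}$ has no weak limit.

Our schemes have a memory variable $c_n$, called the *base*. A *displacement* $s$ is represented by the variable $c_n+s$. Rational linear combinations of displacements are then admissible, as is the passage from $c_n+s$ to $c_{n+1}+s$. In a Halpern-type scheme, so is multiplication of a displacement by $\alpha_n$. From a displacement $s$ and a second displacement $y$, called the *offset*, a scheme can form the displacement

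$$G_n(y,s)=T(c_n+y+s)-T(c_n+y).$$

For nonexpansive $T$,

$$\|G_n(y,s)\|\le\|s\|,\qquad \|G_n(y,s)-G_l(y',s')\|\le\|s-s'\|+2\|y-y'\|+2\|c_n-c_l\|. \tag{3}$$

**Lemma 2.3** ([2, Theorem 5.15], [19]). *Let $T$ be nonexpansive with $Fix(T)\neq\emptyset$.*

1. *If $c_{n+1}=\frac12(c_n+Tc_n)$, then $c_n-Tc_n\to0$ and $\{c_n\}$ converges weakly to a fixed point.*
2. *If $h_{n+1}=\alpha_nu+(1-\alpha_n)Th_n$, then $h_n\to P_{Fix(T)}u$ in norm.*

**Lemma 2.4.** *Given $d$, one can compute rational points $e^{i\theta_1},\dots,e^{i\theta_d}$ of the unit circle such that $m\cdot\theta\notin\pi\mathbb Z$ for all $m\in\mathbb Z^d\setminus\{0\}$. The sets $\{k\theta:k\ge0\}$ and $\{2k\theta:k\ge0\}$ are then dense in $\mathbb T^d$.*

*Proof.* Take distinct primes $a_j^2+b_j^2\equiv1\pmod 4$ and put $e^{i\theta_j}=(a_j+ib_j)/(a_j-ib_j)$. These numbers are multiplicatively independent by unique factorization in $\mathbb Z[i]$. Density follows from Kronecker's theorem. □

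The next lemma produces the mappings on which our schemes diverge. Put $\Lambda(y,\tilde y)=\|y\|\|\tilde y\|-\langle y,\tilde y\rangle$.

**Lemma 2.5.** *Consider a family of triples $(y,\zeta,\zeta')$ in $H$ with $y\perp\zeta$ and $\|\zeta\|=\|\zeta'\|$, all of whose entries are orthogonal to a fixed unit vector $e$. Suppose that any two triples, equal or not, satisfy*

$$|\langle y,\tilde\zeta+\tilde\zeta'\rangle|+|\langle\zeta-\zeta',\tilde y\rangle|+\max\{0,\langle\zeta-\zeta',\tilde\zeta+\tilde\zeta'\rangle\}\le\Lambda(y,\tilde y). \tag{4}$$

*Then there is a closed convex cone $C$ with $R_C(y+\zeta)-R_Cy=\zeta'$ for every triple.*

*Proof.* For each triple and each $\epsilon\in\{0,1\}$, put $x=y+\epsilon\zeta$ and $x'=\|y\|e+\epsilon\zeta'$. Then $\|x\|=\|x'\|$. Expanding and using (4) gives $\langle x-x',\tilde x+\tilde x'\rangle\le0$ for any two such pairs.

Let $C$ be the closed convex cone generated by all the vectors $x+x'$. Then $(x+x')/2\in C$, the vector $(x-x')/2$ lies in the polar cone, and these two vectors are orthogonal. Hence $P_Cx=(x+x')/2$, that is, $R_Cx=x'$. □

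To check (4), we use the following estimate. If $\|y\|,\|\tilde y\|\le KL$ and $\langle y,o\rangle=\langle\tilde y,o\rangle=K>0$ for a unit vector $o$, then

$$\Lambda(y,\tilde y)\ge\frac{\|y-\tilde y\|^2}{2L^2}. \tag{5}$$

Indeed, splitting off the components along $o$ and applying the Cauchy–Schwarz inequality gives $K^2\|y-\tilde y\|^2\le\|y\|^2\|\tilde y\|^2-\langle y,\tilde y\rangle^2\le2K^2L^2\Lambda(y,\tilde y)$.

We now express a Diophantine equation by inequalities between periodic functions. On $[0,1]$ let $h(t)=\eta t^5\sin(\pi/t)$, with $h(0)=0$. The function $h^2$ is of class $C^4$. Therefore

$$h\big(\sin^2(\xi/2)\big)^2=\sum_{r\ge1}w_r\sin^2(r\xi/2),\qquad w_r=O(\eta^2r^{-4}).$$

Fix once and for all a rational $\eta\in(0,1/20]$ for which $\sum r^2|w_r|\le1$. Then $|h'|\le1/2$.

Let $\Phi\in\mathbb Z[X_1,\dots,X_d]$ have degree $D\ge1$, where $d\ge2$. Let $B$ be $D2^D$ times the sum of the absolute values of its coefficients. For $\xi\in\mathbb T^d$ write $t_j=\sin^2(\xi_j/2)$ and $\tau=t_1\cdots t_d$, and define the polynomial
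$$\Psi(t)=\tau^{D+1}\Phi(1/t_1,\dots,1/t_d).$$
For unknown functions $V_j^\pm:\mathbb T\to\mathbb R$, put $g_j=V_j^+(\xi_j)-V_j^-(\xi_j)$. We require, for all $\xi\in\mathbb T^d$ and all $i\ne j$,

$$\begin{gathered} V_j^\pm(\xi_j)\le t_j,\qquad g_j\le t_j(1-t_j)^2,\qquad g_i\le4g_j+\big(t_i(1+t_j)-t_j\big)^2,\\ \eta^2B^{-2}\tau^{2D+10}\le g_1+\dots+g_d+\Psi(t)^2. \end{gathered}\tag{6}$$

**Lemma 2.6.** *If $\Phi$ has a zero in positive integers, then (6) has no continuous solution. Otherwise it has a solution*
$$V_j^\pm(\xi_j)=\sum_{r\ge0}w_r^\pm\sin^2(r\xi_j/2),\qquad w_r^\pm\ge0,\quad \sum_{r\ge0}w_r^\pm=1.$$

*Proof.* Suppose that (6) holds, and restrict each $\xi_j$ to $[0,\pi]$. The second inequality gives $g_j\le0$ when $t_j=1$. The square in the third vanishes when $t_j=1/k$ and $t_i=1/(k+1)$. By induction, $g_j\le0$ whenever $1/t_j$ is a positive integer. The last inequality now excludes a zero of $\Phi$ in positive integers.

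Conversely, suppose there is no such zero. For $r\ge1$ let $w_r^\pm$ be the positive and negative parts of $w_r$, and choose $w_0^\pm$ to make the sums equal to one. Then $g_j=h(t_j)^2$. The first inequality follows from $|\sin rx|\le r|\sin x|$. The second follows from $|h(t)|\le\frac12\min\{t,1-t\}\le t(1-t)$. Since $|h(t/(1+t))|\le|h(t)|$, we also have
$$|h(t_i)|\le|h(t_j)|+\tfrac12|t_i(1+t_j)-t_j|,$$
which gives the third.

For the last inequality we may assume $\tau>0$. Put $x_j=1/t_j$, let $k_j\ge1$ be a nearest integer to $x_j$, and let $\delta=\max_j|x_j-k_j|$. All $x_j$ and $k_j$ are at most $2/\tau$, so $|\Phi(x)-\Phi(k)|\le B\tau^{-D}\delta$. Also $|\Phi(k)|\ge1$.

If $|\Phi(x)|\ge1/2$, then $\Psi(t)^2\ge\tau^{2D+2}/4$, which suffices. Otherwise $2\delta\ge\tau^D/B$. For an index $j$ attaining $\delta$, we then get $g_j\ge\eta^2\tau^{10}(2\delta)^2\ge\eta^2B^{-2}\tau^{2D+10}$. □

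Our second encoding uses *marked two-counter machines*. A configuration is a triple $\mathbf c=(q,i,j)$, with a state $q\in\{1,\dots,Q\}$ and integers $i,j\ge0$. Its pattern $(\kappa_1,\kappa_2)\in\{0,+\}^2$ records which counters are zero. For each state and pattern there is exactly one rule. It specifies a new state $q'$, increments $\delta_1,\delta_2\in\{-1,0,1\}$ that never decrease a zero counter, and a mark $\mu\in\{0,1\}$.

Let $\nu(\mathbf c)$ be the sum of the marks along the infinite run from $\mathbf c$, and put $\nu_*=\nu(1,0,0)$. The machine is *recurrent* if $\nu_*=\infty$.

Let $\Omega=\{\pm1,\dots,\pm Q\}\times\mathbb R^3\subset\mathbb R^4$, $I_0=[\frac34,\frac54]$, $I_+=[0,\frac58]$ and $\mathbf 1=(1,1,1)$. For an unknown $\psi:\Omega\to H$, put $F(q,s)=\psi(q,s)-\psi(-q,s)$. We impose the following equations, the first for every rule and the second for every state:

$$\begin{aligned} &F(q',2^{-\delta_1}s_1,2^{-\delta_2}s_2,2^{-\delta_1-\delta_2-\mu}s_3)=2^{-\delta_1-\delta_2}F(q,s), && s\in I_{\kappa_1}\times I_{\kappa_2}\times[0,1],\\ &F(q,s_1,s_2,0)=0, && s_1,s_2\in[0,1],\\ &\psi(1,\mathbf 1)+\psi(-1,\mathbf 1)=\psi(1,\mathbf 0). \end{aligned}\tag{7}$$

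**Lemma 2.7.**

1. *Let the machine be recurrent. If maps $\psi_n:\Omega\to H$ have a common Lipschitz constant and satisfy (7) with errors tending to zero, then $2\psi_n(1,\mathbf 1)-\psi_n(1,\mathbf 0)\to0$.*
2. *If the machine is not recurrent, then (7) has a Lipschitz solution with values in the unit circle of $\mathbb R^2$.*

*Proof.* (1) Let $(q_t,i_t,j_t)$ be the configuration reached from $(1,0,0)$ after $t$ steps, and let $\nu_t$ be the sum of the marks of those steps. Put $s^t=(2^{-i_t},2^{-j_t},2^{-i_t-j_t-\nu_t})$. Let $F_n$ correspond to $\psi_n$, and let $\ell$ be a Lipschitz constant of all the $F_n$. For fixed $t$, the first two equations give
$$F_n(q_t,s^t)=2^{-i_t-j_t}F_n(1,\mathbf 1)+o(1),\qquad \|F_n(q_t,s^t)\|\le\ell\,2^{-i_t-j_t-\nu_t}+o(1).$$
So $\limsup_n\|F_n(1,\mathbf 1)\|\le\ell\,2^{-\nu_t}$. Let $t\to\infty$ and use the third equation.

(2) The function $\beta(s)=\frac{\sqrt3}2\max\{0,1-4\|s-\mathbf 1\|_\infty\}$ is supported in $I_0^3$. For $\mathbf c=(q,i,j)$, put
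$$\phi_{\mathbf c}(s)=2^{-i-j}\beta\big(2^is_1,\,2^js_2,\,2^{i+j+\nu_*-\nu(\mathbf c)}s_3\big)$$
if $\nu(\mathbf c)<\infty$, and $\phi_{\mathbf c}=0$ otherwise. Every $\phi_{\mathbf c}$ is $2^{\nu_*+2}$-Lipschitz. The intervals $2^{-i}I_0$, $i\in\mathbb Z$, are disjoint. Hence $\phi(q,s)=\sum_{i,j}\phi_{(q,i,j)}(s)$ is also the supremum of its terms. It is therefore Lipschitz in $s$, with values in $[0,\sqrt3/2]$.

Fix a rule and a point $s$ of its box in (7), and let $s'$ be the rescaled point on the left of that equation. The interval $2^{-i}I_0$ meets $I_0$ only for $i=0$, and meets $I_+$ only for $i\ge1$. Thus only configurations to which the rule applies contribute to $\phi(q,s)$, and only their successors contribute to $\phi(q',s')$. For such a configuration $\mathbf c$ and its successor $\mathbf c'$, we have $\nu(\mathbf c)=\mu+\nu(\mathbf c')$. Hence $\phi_{\mathbf c'}(s')=2^{-\delta_1-\delta_2}\phi_{\mathbf c}(s)$.

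Finally, $\phi(q,s_1,s_2,0)=0$ and $\phi(1,\mathbf 1)=\sqrt3/2$. It follows that
$$\psi(\pm q,s)=\Big(\pm\phi(q,s),\sqrt{1-\phi(q,s)^2}\Big)$$
is the required solution. □

## 3. Weak convergence of Mann-type schemes

The scheme of this section stores displacements whose total energy cannot increase. If the energy does not tend to zero, the time correlations of the displacements must solve (6).

**Theorem 3.1.** *From a nonconstant polynomial $\Phi\in\mathbb Z[X_1,\dots,X_d]$, $d\ge2$, one can compute a Mann-type scheme with the following properties.*

(i) *For every nonexpansive $T$, the sequence $(x_n^1,\dots,x_n^k)$ is Fejér monotone with respect to $\{(p,\dots,p):p\in Fix(T)\}$, in an equivalent Hilbert norm on $H^k$ that does not depend on $T$.*

(ii) *If $\Phi$ has a zero in positive integers, the scheme converges weakly for every nonexpansive mapping with a fixed point, on every real Hilbert space.*

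(iii) *Otherwise it diverges for $R_C$, for some closed convex cone $C\subset\ell^2$.*

*Proof.* Take $\theta$ from Lemma 2.4.

**Step 1. Signals and tests.** We store displacements of three kinds, called *signals*. To each signal $s$ we attach an expression $V_s(\xi)$.

* A *constant* signal has $V_s=0$.
* A *rotating* signal has a frequency $m\in\mathbb Z^d\setminus\{0\}$, and $V_s(\xi)=\sin^2(m\cdot\xi/2)$. It comes with one further stored displacement $\hat s$, its *partner*.
* The $2d$ *free* signals $f_j^\pm$ have $V_s(\xi)=V_j^\pm(\xi_j)$.

A *test* is an ordered pair $(a,b)$ of integer vectors, indexed by the signals, with $a\cdot b=0$ and $|a|=|b|>0$. We choose signals so that each inequality in (6) takes the form

$$\sum_sb_s^2V_s(\xi)\le\sum_sa_s^2V_s(\xi) \tag{8}$$

for a test $(a,b)$.

To do this, note that the polynomial part of each inequality has rational coefficients and vanishes at $t=0$. It is thus an even trigonometric polynomial vanishing at $\xi=0$, and a rational linear combination of functions $\sin^2(m\cdot\xi/2)$. Multiply the inequality by a perfect square that clears all denominators, and move terms so that all coefficients are positive. The coefficients of the $V_j^\pm$ are now perfect squares. Represent a term $N\sin^2(m\cdot\xi/2)$ by $N$ new rotating signals, each with coefficient one. Finally, add new constant signals with coefficient one to one side until $|a|=|b|$. The supports of $a$ and $b$ are disjoint.

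The signals introduced so far, together with one more constant signal $o_*$, are the *working signals*. We add two disjoint *banks* of new signals. Each bank consists of constant signals $o,o'$ and rotating signals $p_1,\dots,p_d$, whose frequencies are the unit vectors of $\mathbb Z^d$.

Let $\chi_s$ be the unit coordinate vector of a signal $s$. We use these tests:

* (T1) the tests (8);
* (T2) $(\chi_s+\chi_{s'},\chi_s-\chi_{s'})$ and its reverse, for all distinct working signals $s,s'$;
* (T3) $(\chi_s,\chi_{o_*})$ for every signal $s\neq o_*$.

Let $M$ be their number.

**Step 2. The scheme.** The base satisfies $c_{n+1}=\frac12(c_n+Tc_n)$. Let $\mathbf s_n$ be the tuple of all signals and partners, with the product Hilbert norm. Test vectors have zero entries at the partners. For each test $\sigma=(a,b)$, compute

$$\begin{cases} u_n=\sum_sa_ss_n,\qquad v_n=\sum_sb_ss_n,\\ v_n'=G_n(y_n,u_n),\qquad u_n'=G_n(y_n',v_n),\\ \mathbf s_n^\sigma=\mathbf s_n+|a|^{-2}\big(a\otimes(u_n'-u_n)+b\otimes(v_n'-v_n)\big), \end{cases}\tag{9}$$

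where $a\otimes x$ is the tuple $(a_sx)_s$. We call the two uses of $G_n$ the *forward call* and the *return call*. Put
$$\bar{\mathbf s}_n=\frac1{M+1}\Big(\mathbf s_n+\sum_\sigma\mathbf s_n^\sigma\Big).$$
Obtain $\mathbf s_{n+1}$ from $\bar{\mathbf s}_n$ as follows.

* Keep each constant signal.
* For a rotating signal with $\omega=m\cdot\theta$, replace $(s,\hat s)$ by $(s\cos\omega-\hat s\sin\omega,\ s\sin\omega+\hat s\cos\omega)$. The coefficients are rational.
* Replace each free signal $f$ by $G_n(y_n''',G_n(y_n'',f))$.

It remains to specify the offsets. Number the calls of $G_n$ in a pass from $1$ to $M+4d$. Choose an integer $L$ with $L^2\ge1+(M+4d)^2+d$, with $L\ge|a|$ for all tests, and with $L\ge|m|$ for all frequencies. Put $K=16L^4$. Call number $i$ has the offset

$$\begin{cases}K(o_n+i\,o_n'+p_{1,n}+\dots+p_{d,n})&\text{if it is a return call},\\ K(o_n+i\,o_n')&\text{otherwise}.\end{cases} \tag{10}$$

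The tests (T3) of signals in the first bank take their offsets from the second bank. All other calls use the first bank. We let $x^1$ be the variable that stores $p_1$ of the first bank.

**Step 3. Proof of (i).** Since $a\perp b$ and $|a|=|b|$, (3) gives
$$\|\mathbf s_n^\sigma\|^2=\|\mathbf s_n\|^2+|a|^{-2}\big(\|u_n'\|^2+\|v_n'\|^2-\|u_n\|^2-\|v_n\|^2\big)\le\|\mathbf s_n\|^2.$$
The identity for the squared norm of a mean then yields

$$\|\mathbf s_{n+1}\|^2\le\|\bar{\mathbf s}_n\|^2\le\|\mathbf s_n\|^2-\frac1{(M+1)^2}\sum_\sigma\|\mathbf s_n^\sigma-\mathbf s_n\|^2. \tag{11}$$

Thus $\|c_n-p\|^2+\|\mathbf s_n\|^2$ is nonincreasing for each $p\in Fix(T)$. This proves (i).

**Step 4. Proof of (ii).** By (11), $\bar{\mathbf s}_n-\mathbf s_n\to0$, and $u_n'-u_n\to0$ and $v_n'-v_n\to0$ for every test. As $\|u_n'\|\le\|v_n\|$ and $\|v_n'\|\le\|u_n\|$, we get

$$\|u_n\|-\|v_n\|\to0. \tag{12}$$

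The increments of the base and of all constant signals tend to zero. Forward offsets involve only constant signals. So (3) gives, for each fixed $k$,

$$\|v_{n+k}-v_n\|\le\|u_{n+k}-u_n\|+o(1). \tag{13}$$

Let $\operatorname{LIM}$ be a Banach limit in $n$. By (12) and (T3), the number $E=\operatorname{LIM}\|s_n\|^2$ is the same for all signals $s$. Suppose that $E>0$, and define
$$U_s(k)=\frac1{4E}\operatorname{LIM}\|s_{n+k}-s_n\|^2.$$
By (13) and (T2), $\operatorname{LIM}\langle s_{n+k}-s_n,s'_{n+k}-s'_n\rangle=0$ for distinct working signals. Applying (13) to the tests (T1), we obtain

$$\sum_sb_s^2U_s(k)\le\sum_sa_s^2U_s(k),\qquad k\ge0. \tag{14}$$

For a constant signal, $U_s=0$. For a rotating signal, $s_{n+1}+s_{n-1}-2s_n\cos\omega\to0$. Hence the even sequence $\rho(k)=\operatorname{LIM}\langle s_{n+k},s_n\rangle$ satisfies
$$\rho(k+1)+\rho(k-1)=2\rho(k)\cos\omega.$$
So $\rho(k)=E\cos k\omega$ and $U_s(k)=\sin^2(k\omega/2)=V_s(k\theta)$.

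For $s=f_j^\pm$, use the triangle inequality and the instance of (14) that comes from the first inequality in (6). They give
$$\big|\sqrt{U_s(k)}-\sqrt{U_s(l)}\big|\le\sqrt{U_s(|k-l|)}\le\big|\sin\big((k-l)\theta_j/2\big)\big|.$$
Therefore $U_s(k)=V_j^\pm(k\theta_j)$ for a continuous function $V_j^\pm$ on $\mathbb T$. By (14), these functions satisfy (6) at all points $k\theta$, and by density on all of $\mathbb T^d$. This contradicts Lemma 2.6.

Hence $E=0$. For a partner we have $\hat s_n\sin\omega=s_n\cos\omega-s_{n+1}+o(1)$ with $\sin\omega\neq0$, so $\operatorname{LIM}\|\hat s_n\|^2=0$ too. Since $\|\mathbf s_n\|$ is monotone, $\mathbf s_n\to0$. Every displacement computed in pass $n$ is $O(\|\mathbf s_n\|)$, and $Tc_n-c_n\to0$. Thus every variable differs from $c_n$ by a sequence tending to zero in norm. Lemma 2.3 gives (ii).

**Step 5. Proof of (iii).** Take the solution of (6) from Lemma 2.6. We prescribe each signal as a sequence of unit vectors in its own subspace of $\ell^2$, with these subspaces mutually orthogonal. A constant signal is a constant sequence. For the other kinds, put
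$$s_n=(\cos n\omega,\sin n\omega),\qquad \hat s_n=(\sin n\omega,-\cos n\omega),$$
$$f^\pm_{j,n}=\bigoplus_{r\ge0}\sqrt{w_r^\pm}\,(\cos nr\theta_j,\sin nr\theta_j).$$
A partner lies in the plane of its signal. For each free signal, take also an isometric copy $f_n^\circ$ of $f_n$ in a further orthogonal subspace. Leave one unit vector $e$ orthogonal to all these subspaces.

We have $\|s_n-s_l\|^2=4V_s((n-l)\theta)$. Every test therefore satisfies

$$\|u_n\|=\|v_n\|=|a|,\qquad\|v_n-v_l\|\le\|u_n-u_l\|. \tag{15}$$

The inequality is (8) for (T1), and is immediate for (T2) and (T3).

For each call and each $n$, form a triple $(y_n,\zeta_n,\zeta_n')$, with $y_n$ given by (10). The pair $(\zeta_n,\zeta_n')$ is $(u_n,v_n)$ for a forward call and $(v_n,u_n)$ for a return call. For the two calls that advance a free signal, it is $(f_n,f_n^\circ)$ and $(f_n^\circ,f_{n+1})$. Then $\|y_n\|\le KL$ and $\|\zeta_n\|=\|\zeta_n'\|\le L$. By the choice of banks, $y_n$ is orthogonal to all $\zeta_l,\zeta_l'$ of the same call. We check (4).

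*Case 1: different calls.* The left side of (4) is at most $4KL^2+4L^2\le8KL^2=K^2/(2L^2)$. If the calls use different banks, then $\Lambda\ge K^2$. If they use the same bank, their offsets are at least $K$ apart, and (5) gives $\Lambda\ge K^2/(2L^2)$.

*Case 2: the same call, at times $n$ and $l$.* The first two terms in (4) vanish. Moreover $\langle\zeta_n,\zeta_l'\rangle=\langle\zeta_n',\zeta_l\rangle$: both sides equal $\sum_sa_sb_s\langle s_n,s_l\rangle$ for a test, and zero for the other calls. Hence
$$\langle\zeta_n-\zeta_n',\zeta_l+\zeta_l'\rangle=\tfrac12\big(\|\zeta_n'-\zeta_l'\|^2-\|\zeta_n-\zeta_l\|^2\big).$$
This is nonpositive for a forward call, by (15). It is zero for a call that advances a free signal.

For a return call, put $\xi=(n-l)\theta$ and $Z=\sum_j\sin^2(\xi_j/2)$. Every signal satisfies $V_s(\xi)\le L^2Z$. This follows from (6) for free signals, and from $|\sin(m\cdot\xi/2)|\le\sum_j|m_j||\sin(\xi_j/2)|$ for rotating ones. The displayed quantity is therefore at most $\frac12\|u_n-u_l\|^2\le2L^4Z$. On the other hand, $\|y_n-y_l\|^2=4K^2Z$, so (5) gives $\Lambda\ge2K^2Z/L^2\ge2L^4Z$.

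Lemma 2.5 now supplies a cone $C$. Run the scheme with $T=R_C$, $c_0=0$ and the prescribed $\mathbf s_0$. Then $c_n=0$ for all $n$. By induction, every test has $u_n'=u_n$ and $v_n'=v_n$, and the run is the prescribed one. In particular $x_n^1=(\cos n\theta_1,\sin n\theta_1)$ has no weak limit. □

Matiyasevich's theorem [12] states that no algorithm decides whether an integer polynomial has a zero in positive integers. Combining it with Theorem 3.1 gives the following result.

**Corollary 3.2.** *Let $\mathcal C$ be any class of nonexpansive self-mappings of real Hilbert spaces, each with a fixed point, that contains the reflections in all closed convex cones of $\ell^2$. No algorithm decides whether a given Mann-type scheme converges weakly for all $T\in\mathcal C$. This remains true for schemes known to have property (i) of Theorem 3.1.*

**Corollary 3.3.** *Weak convergence of Mann-type schemes is undecidable for each of the following problems.*

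1. *The consistent SCFP (1) in real Hilbert spaces, with $T,S$ nonexpansive, where the scheme evaluates the operator (2) and $0<\gamma\|A\|^2<1$.*
2. *Minimization of a convex function $f$ on $\ell^2$ with a minimizer and a $1$-Lipschitz gradient, where the scheme evaluates $I-\nabla f$.*
3. *Minimization of a proper lower semicontinuous convex function $f$ on $\ell^2$ with a minimizer, where the scheme evaluates $\operatorname{prox}_f$.*

*Proof.* (1) Put $N=I+\gamma A^*(S-I)A$. Expanding the square as in [20] gives
$$\|Nx-Ny\|^2\le\|x-y\|^2-\gamma(1-\gamma\|A\|^2)\|(S-I)Ax-(S-I)Ay\|^2.$$
So $W=TN$ is nonexpansive. If $Wx=x$, taking a solution of (1) for $y$ gives $SAx=Ax$, and then $Tx=x$. Thus $Fix(W)$ is the solution set. For $S=I$ we have $W=T$, so Corollary 3.2 applies.

(2) and (3). The mappings $I-2\nabla f$ and $2\operatorname{prox}_f-I$ are nonexpansive, and their fixed points are the minimizers [2]. One evaluation and one affine combination compute either of them. They equal $R_C$ when $f$ is $\frac12\operatorname{dist}(\cdot,C)^2$ and the indicator function of $C$, respectively. □

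## 4. Strong convergence of Halpern-type schemes

The Halpern weights let a scheme examine $T$ at shrinking scales near a fixed point. This gives a stronger form of undecidability, in a fixed finite dimension.

**Theorem 4.1.** *From a marked two-counter machine one can compute a Halpern-type scheme with the following properties.*

(i) *If the machine is recurrent, the scheme converges strongly, with limit $P_{Fix(T)}u$, for every nonexpansive $T$ with a fixed point, on every real Hilbert space.*

(ii) *Otherwise, every real Hilbert space of dimension at least $9$ contains a closed convex cone $C$ such that the scheme diverges for $R_C$.*

*Proof.* **Step 1. The scheme.** Parametrize each box in (7) by a rational affine map on $[-1,1]^3$. The occurrences of $\psi$ in (7) become $\psi(a_j(\xi))$, $j=1,\dots,J$, with rational affine maps $a_j:[-1,1]^3\to\Omega$. The equations say that, for every $\xi$, these $J$ values solve one fixed homogeneous linear system with rational coefficients. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the solution space of that system. It is a rational matrix, and we let it act on $H^J$. Put $a_j^*(\xi)=(Q+j,\xi)\in\mathbb R^4$.

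Take $\theta$ from Lemma 2.4 with $d=3$, and let $\xi_n=(\cos n\theta_1,\cos n\theta_2,\cos n\theta_3)$. Six stored displacements, with arbitrary initial values $e_0,\dots,e_4,z_0$, serve to start the scheme. They are reset to zero at the end of every pass. For $a\in\mathbb R^4$ write
$$Y(a)=e_0+\sum_{i=1}^4a^{(i)}e_i,\qquad \Gamma_n(a,z)=\alpha_n^{-1}G_n(\alpha_nY(a),\alpha_nz),$$
where $a^{(i)}$ are the coordinates of $a$. The scheme implements

$$\begin{cases} h_{n+1}=\alpha_nu+(1-\alpha_n)Th_n,\qquad c_{n+1}=\alpha_nh_n+(1-\alpha_n)c_n,\\ v_{j,n}=\Gamma_n(a_j(\xi_n),z_n),\qquad (w_{j,n})_j=\Pi\,(v_{j,n})_j,\\ \tilde z_n=\frac1J\sum_j\Gamma_n(a_j^*(\xi_n),w_{j,n}),\qquad z_{n+1}=-\frac12(z_n+\tilde z_n),\\ r_{n+1}=-(1-\alpha_n)r_n-\alpha_nz_n,\qquad x_n^1=c_n+r_n. \end{cases}\tag{16}$$

To see that this fits Definition 2.1, let $X_n$ be any of the sequences $e_i$, $e_i\cos n\theta_l$, $e_i\sin n\theta_l$ and $z_n$. In pass $n$, store $\alpha_nX_{n+1}$ as a displacement. At the beginning of pass $n$, multiply the stored value by $1-\alpha_n$ and add the starting displacement that corresponds to $X_0$ (none for the sines). Since
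$$\alpha_0=1,\qquad(1-\alpha_n)\alpha_{n-1}=\alpha_n\quad(n\ge1),$$
the result is $\alpha_nX_n$ for every $n\ge0$, whatever was stored initially.

Rational rotations advance the sines and cosines. The offsets are rational linear combinations of the available displacements. The second and third lines of (16) are computed after multiplication by $\alpha_n$, so no division is needed.

**Step 2. Proof of (i).** By Lemma 2.3, $h_n\to p=P_{Fix(T)}u$. For $n\ge1$, $c_n$ is the mean of $h_0,\dots,h_{n-1}$. Hence $c_n\to p$ and $c_{n+1}-c_n=\alpha_n(h_n-c_n)=o(\alpha_n)$.

By (3), $\|v_{j,n}\|\le\|z_n\|$ and
$$\|\tilde z_n\|^2\le\frac1J\sum_j\|w_{j,n}\|^2=\frac1J\sum_j\big(\|v_{j,n}\|^2-\|v_{j,n}-w_{j,n}\|^2\big).$$
The parallelogram law gives

$$\|z_{n+1}\|^2\le\|z_n\|^2-\|z_{n+1}+z_n\|^2-\frac1{2J}\sum_j\big(\|z_n\|^2-\|v_{j,n}\|^2+\|v_{j,n}-w_{j,n}\|^2\big). \tag{17}$$

So $\|z_n\|$ decreases to some $\rho\ge0$, and
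$$z_{n+2}-z_n\to0,\qquad\|v_{j,n}\|\to\rho,\qquad v_{j,n}-w_{j,n}\to0.$$

Put $\psi_n(a)=\Gamma_n(a,z_n)$. By (3), these maps are uniformly bounded and have a common Lipschitz constant. For fixed $k$ and $l=n+2k$, (3) also gives
$$\|\alpha_n\psi_n(a)-\alpha_l\psi_l(a)\|\le\|\alpha_nz_n-\alpha_lz_l\|+2|\alpha_n-\alpha_l|\,\|Y(a)\|+2\|c_n-c_l\|=o(\alpha_n).$$
Since $\alpha_l/\alpha_n\to1$, it follows that $\psi_{n+2k}-\psi_n\to0$ uniformly on bounded sets.

The defects
$$\Delta_n(\xi)=\big\|(I-\Pi)\big(\psi_n(a_j(\xi))\big)_j\big\|$$
have a common Lipschitz constant, and $\Delta_n(\xi_n)\to0$. By the preceding paragraph, $\Delta_n(\xi_{n+2k})\to0$ for each fixed $k$.

Given $\varepsilon>0$, choose $N$ so that $\{2k\theta:0\le k\le N\}$ is $\varepsilon$-dense in $\mathbb T^3$. All its translates are $\varepsilon$-dense too. Hence $\{\xi_{n+2k}:0\le k\le N\}$ is $\varepsilon$-dense in $[-1,1]^3$ for every $n$. We conclude that $\Delta_n\to0$ uniformly.

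Thus $\psi_n$ satisfies (7) with errors tending to zero. Lemma 2.7 gives $2\psi_n(1,\mathbf 1)-\psi_n(1,\mathbf 0)\to0$. Both $\psi_n(1,\mathbf 1)$ and $\psi_n(1,\mathbf 0)$ are among the $v_{j,n}$, so $2\rho=\rho$. Therefore $z_n\to0$.

Since $(n+1)r_{n+1}=-nr_n-z_n$, we get $\|r_n\|\le\frac1n\sum_{k<n}\|z_k\|\to0$. The displacements used in the second and third lines of (16) are $O(\alpha_n)$. Hence every variable other than the anchor converges strongly to $p$.

**Step 3. Proof of (ii).** Choose mutually orthogonal subspaces of dimensions $5,2,1,1$. Let $e_0,\dots,e_4$ be $K$ times an orthonormal basis of the first, with $K$ to be chosen. Let the solution $\psi$ from Lemma 2.7 take its values in the second. Let $z$ and $e$ be unit vectors in the third and the fourth.

For all $j$, all $\xi\in[-1,1]^3$ and $\epsilon=\pm1$, consider the triples
$$\big(Y(a_j(\xi)),\ \epsilon z,\ \epsilon\psi(a_j(\xi))\big),\qquad\big(Y(a_j^*(\xi)),\ \epsilon\psi(a_j(\xi)),\ \epsilon z\big).$$
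Take two of them, with offsets $Y(a)$ and $Y(\tilde a)$. The first two terms of (4) vanish.

If $a$ and $\tilde a$ have different first coordinates, then $|a-\tilde a|\ge1$ and the third term is at most $4$. Otherwise the two triples are of the same kind, and for the second kind they have the same $j$. The third term is then at most
$$1-\langle\psi,\tilde\psi\rangle=\tfrac12\|\psi-\tilde\psi\|^2,$$
where $\psi,\tilde\psi$ are the two values of the solution that occur. Since the solution is Lipschitz, in all cases the left side of (4) is at most $B_0|a-\tilde a|^2$, with $B_0$ independent of $K$.

Choose $L$ with $1+|a|^2\le L^2$ for all points $a$ that occur. By (5), the right side of (4) is at least $K^2|a-\tilde a|^2/(2L^2)$. For large $K$, Lemma 2.5 therefore supplies a cone $C$.

Run (16) with $T=R_C$, $u=h_0=c_0=0$ and $z_0=z$. Then $h_n=c_n=0$. Since $R_C$ is positively homogeneous, $\Gamma_n(a,\zeta)=R_C(Y(a)+\zeta)-R_C(Y(a))$. By induction,
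$$z_n=(-1)^nz,\qquad w_{j,n}=v_{j,n}=(-1)^n\psi(a_j(\xi_n)),\qquad\tilde z_n=z_n.$$
It follows that $x_n^1=r_n=(-1)^nz$ for $n\ge1$, so the scheme diverges. □

**Corollary 4.2.** *Given a statement $\forall x\,\exists y\,R(x,y)$ about natural numbers and a program deciding $R$, one can compute a Halpern-type scheme with the following property. It satisfies conclusion (i) of Theorem 4.1 if the statement is true, and conclusion (ii) if it is false.*

*Consequently, for each real Hilbert space $H$ with $\dim H\ge9$, the set of Halpern-type schemes that converge strongly for all nonexpansive $T:H\to H$ with a fixed point is $\Pi_2^0$-hard. Neither this set nor its complement is recursively enumerable. The same holds for the three problems of Corollary 3.3, posed with the unknown in $H$.*

*Proof.* Write a register program that searches for a witness $y$ for $x=0,1,2,\dots$ in turn, and passes through a distinguished instruction after each success. Minsky's construction [13, Chapter 14] simulates it, instruction by instruction, with two counters. Mark the rules that begin the simulation of the distinguished instruction. The resulting machine is recurrent exactly when the statement is true. Apply Theorem 4.1 and the identifications in the proof of Corollary 3.3. □

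**Corollary 4.3.** *One can construct a Halpern-type scheme that converges strongly for all nonexpansive mappings with a fixed point, on all real Hilbert spaces, if and only if ZFC is consistent. If ZFC is consistent, this convergence statement is true and is not provable in ZFC.*

*Proof.* Apply Corollary 4.2 to the statement that no $x$ codes a proof of a contradiction in ZFC. The arguments above prove the equivalence within ZFC, so the last assertion follows from Gödel's second incompleteness theorem. □
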